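# Distributed Adaptive Estimation in Convex Gaussian Models: The Likelihood Ratio Determines When Interaction Helps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $m$ machines holds a Gaussian vector of fixed dimension, whose natural parameter lies in a compact convex semialgebraic set of bounded complexity. The communication needed to estimate the whole parameter with a prescribed asymptotic efficiency is determined as $m\to\infty$. Interactive protocols need a bounded number of bits per machine. Independent protocols need a number of order $1+W$, where $W$ is the critical value, in bits and at a small fixed level, of the likelihood ratio test based on one machine's data. The constant multiplying $W$ tends to one as the efficiency tends to one and the level tends to zero.

For centered Gaussian graphical models, interaction saves only a bounded factor once the local sample size exceeds the treewidth. It saves an unbounded factor when the local sample size is below a constant times a fixed power of the treewidth.

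*Keywords and phrases:* Adaptive estimation, communication constraints, graphical model, interactive protocol, likelihood ratio.

## 1. Introduction

A machine that compresses its data must choose a resolution, and the right resolution usually depends on the unknown parameter. Cai and Wei (2022) found that this has a price. To estimate a Gaussian mean at the centralized rate for all $\sigma\ge\sigma_0$, machines acting independently must send order $\log(1/\sigma_0)$ bits each on average. A sequential protocol needs only order $m+\log(1/\sigma_0)$ bits in total. They asked for a general optimality theory that separates the different types of protocols.

This paper gives such a theory for Gaussian models defined by convex semialgebraic constraints on the natural parameter. These include location-scale models, graphical models, linear concentration models and models with sign constraints on the precision matrix. In all of them, the cost of doing without interaction is given by a classical quantity that makes no reference to communication.

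### 1.1. Distributed estimation framework and distributed protocols

Machine $i$ holds $X_i\in\mathbb R^D$, and $X_1,\dots,X_m$ are i.i.d. A local sample of several observations is stacked into one vector. Machine $i$ sends a transcript $Z_i$ of a preassigned length $b_i$. It may use a random seed $U_i$ that is known to the central machine. The seeds are independent of each other and of the data.

- In an **independent protocol**, $Z_i$ is a function of $(X_i,U_i)$.
- In a **sequential protocol**, $Z_i$ may also depend on $Z_1,\dots,Z_{i-1}$.

The *cost* of a sequence of protocols is $\limsup_m m^{-1}\sum_i b_i$. Sequential protocols are special blackboard protocols, so our interactive upper bound covers those too.

### 1.2. Main results and our contribution

Let $\Theta$ be the parameter set and $p_\eta$ the density of one machine's data. Define

$$
L_\eta(x)=\log_2\frac{\sup_{\eta'\in\Theta}p_{\eta'}(x)}{p_\eta(x)},\qquad
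W_\alpha=\inf\Big\{w:\ \sup_{\eta\in\Theta}P_\eta\big(L_\eta(X)>w\big)\le\alpha\Big\}.
$$

Thus $W_\alpha$ is the smallest critical value that gives the likelihood ratio test level $\alpha$ at every simple null hypothesis.

Let $b_{ind}(e)$ and $b_{seq}(e)$ be the least costs of estimating the whole parameter with asymptotic efficiency $e\in(0,1)$. For the models of Section 2 and every sufficiently small fixed $\alpha$, we prove

$$
1+b_{ind}(e)\asymp 1+W_\alpha,\qquad b_{seq}(e)=O(1).
$$

The constants depend on $D$, $e$, $\alpha$, and the number and degrees of the inequalities defining $\Theta$. They do not depend on the coefficients of those inequalities. Hence **interaction saves an unbounded factor exactly when the likelihood ratio statistic of one machine fails to be uniformly tight.** Near full efficiency, the upper and lower bounds also agree in their leading constant.

This reduces the communication problem to a likelihood calculation. For decomposable graphical models the calculation gives a closed formula. For general graphs it shows that existence of the local maximum likelihood estimator (MLE) is not the right criterion. On a triangular lattice of side $k$, the MLE exists with four observations, yet interaction helps whenever the local sample size is below $k$.

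### 1.3. Related literature

The closest work is Cai and Wei (2022). Their result concerns the mean alone and holds for finite $m$. Ours concerns the whole parameter as $m\to\infty$, and covers a general class of models. Lemma 3 below is an entropy counterpart of their multiscale inequality.

For known variance, see Cai and Wei (2024) and Kipnis and Duchi (2022). Kumar and Vatedka (2025) compare the asymptotic constants of one-bit protocols in location-scale families. Lau and Scarlett (2026) and Miao (2026) show that interaction is unnecessary for order-optimal scalar mean estimation under a known moment bound. Dagan and Feldman (2020) and Acharya et al. (2022) prove separations driven by high dimension. Barnes, Han and Özgür (2020) bound the Fisher information of a message at a given parameter. We ask how much one message can retain at all parameters simultaneously.

Our encoder adapts the sampling and hashing method of Braverman and Rao (2014), in the Poisson form of Li and El Gamal (2018). The proof of Theorem 1 borrows from Katz and Rogers (2018) the idea of controlling a tame family of tubes through a polynomial Jacobian. Lemma 5 is a regularity statement of the kind studied by Yomdin and Comte (2004).

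### 1.4. Organization of the paper

Section 2 formulates the problem. Sections 3 and 4 treat independent and interactive protocols. Section 5 gives applications, Section 6 discusses limitations, and Section 7 contains the proofs.

### 1.5. Notation and definitions

We write $\log$ for $\log_2$, $\preceq$ for the positive semidefinite order, $|A|$ for Lebesgue measure and $\mathbb B$ for the Euclidean unit ball. A set is *semialgebraic of complexity at most $s$* if it is a Boolean combination of at most $s$ polynomial inequalities of degree at most $s$. A function is semialgebraic if its graph is. Unless stated otherwise, the positive constants $c,C$ depend only on $D,s$ and the fixed numbers $e,\alpha,\beta$ in the statement at hand.

## 2. Problem Formulation

Index $N(\mu,\Sigma)$ by its natural parameter $\eta=(\Lambda,\Lambda\mu)$, where $\Lambda=\Sigma^{-1}$. Then

$$
p_\eta(x)=\exp\{\langle\eta,T(x)\rangle-\psi(\eta)\},\qquad T(x)=(-xx^\top/2,\ x).
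$$

Put

$$
Q_\eta(x)=(x-\mu)^\top\Lambda(x-\mu),\qquad V(\eta)=(\det\Sigma)^{1/2}.
$$

**Assumption.** The set $\Theta$ is a compact convex set of natural parameters of nondegenerate Gaussian laws. It has more than one point and is semialgebraic of complexity at most $s$.

Let $\mathcal V$ be the span of $\Theta-\Theta$. The score in direction $v$ is $S_{\eta,v}=\langle v,T-\mathbb E_\eta T\rangle$. The Fisher information $\mathcal I_\eta$ is the quadratic form $\|v\|_\eta^2=\mathbb E_\eta S_{\eta,v}^2$ on $\mathcal V$.

A sequence of estimators $\check\eta_m$ has *efficiency $e$* if two conditions hold at every relative interior point $\eta$ of $\Theta$. First, it is regular in Hájek's sense. Second, the limit law of $\sqrt m(\check\eta_m-\eta)$ has second moment matrix at most $(e\mathcal I_\eta)^{-1}$.

We define $b_{ind}(e)$ and $b_{seq}(e)$ as the infimal costs of protocols that admit such estimators. A small fixed $e$ expresses rate-optimal adaptation over $\Theta$. A value near one asks for nearly the centralized accuracy.

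An *encoder* is a map $Z=f(X,U)\in\{0,1\}^{b(U)}$, with $U$ independent of $X$. Its cost is $\mathbb E\,b(U)$. It *retains a fraction $e$* of the information if

$$
\mathbb E_\eta\big(\mathbb E_\eta[S_{\eta,v}\mid Z,U]\big)^2\ge e\|v\|_\eta^2
\quad\text{for all }\eta\in\Theta,\ v\in\mathcal V. \tag{1}
$$

**Lemma 1.**

(a) If $b>b_{ind}(e)$ and $e'<e$, then some encoder of cost at most $b$ retains a fraction $e'$.

(b) If an encoder of fixed length $b$ retains a fraction $e$, then $b_{ind}(e)\le b$.

## 3. Optimal Adaptive Estimation under the Independent Protocols

Both the lower and the upper bounds rest on the following consequence of convexity.

**Lemma 2.** Let $\Theta'\subset\Theta$ be compact and convex. Let $\hat\eta$, with covariance $\hat\Sigma$, maximize $p_\eta(x)$ over $\Theta'$. Then every $\eta\in\Theta'$, with precision matrix $\Lambda$, satisfies

$$
Q_{\hat\eta}(x)+\operatorname{tr}(\Lambda\hat\Sigma)\le Q_\eta(x)+D. \tag{2}
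$$

In particular, $\hat\Sigma\preceq(Q_\eta(x)+D)\Sigma$. The local MLE may be a very poor estimate, but its covariance gives a resolution that is fine enough for every parameter under which $x$ is typical.

### 3.1. Lower bound analysis

**Theorem 1.** For all $e,\alpha\in(0,1)$,

$$
b_{ind}(e)\ge cW_\alpha-C.
$$

When $W_\alpha$ is large, there is a parameter $\eta_0$ under which many observations have a very thin fitted Gaussian. The segments from $\eta_0$ to these fitted parameters lie in $\Theta$ and pass through order $W_\alpha$ scales. Condition (1) forces the message to carry information at each of these scales. The next lemma limits the total.

**Lemma 3.** Let $f$ be an encoder of cost $b$. Let $H$ be a $D\times k$ matrix with $k\le D$ and $\|H\|\le1$. For $\xi\sim N(0,I_k)$, define

$$
F_r(y)=\mathbb E\,\Big|\mathbb E\big[\|\xi\|^2-k\ \big|\ f(y+rH\xi,U),\,U\big]\Big|.
$$

There is $C_0=C_0(D)$ such that, for every $\theta\in(0,1)$ and every ball $B$ of radius at least $r_0$,

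$$
\sum_{j\ge0}\frac1{|B|}\int_B\big(F_{\theta^jr_0}(y)-C_0\theta\big)_+^2\,dy\le C_0b.
$$

A different argument gives the sharp constant.

**Theorem 2.** For all $\alpha,\beta\in(0,1)$, there is $e_0=e_0(D,s,\alpha,\beta)<1$ such that every $e\in(e_0,1)$ satisfies

$$
b_{ind}(e)\ge(1-\beta)W_\alpha-C.
$$

The proof decodes a single message repeatedly. Read at $\eta_0$, the message nearly reveals the score, and so points to a parameter of higher likelihood. Read at that parameter, it points to another. With a little advice, the decoder eventually reaches likelihood ratio about $2^{W_\alpha}$. A fixed parameter achieves that ratio with probability at most about $2^{-W_\alpha}$, so there must be nearly $2^{W_\alpha}$ messages.

### 3.2. Optimal estimator under the independent protocols

The seed is a unit-rate Poisson process on $\mathbb R^D\times[0,\infty)$, whose points carry independent uniform marks in $\{0,1\}^b$. We call the last coordinate time. Let $\rho>0$ be a small constant.

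**Step 1: Generating transcripts.** The machine computes its MLE over $\Theta$, with covariance $\hat\Sigma$. It finds the earliest Poisson point located in $X+\rho\hat\Sigma^{1/2}\mathbb B$ and sends that point's mark.

**Step 2: Estimation.** A group of $\lceil m^{2/3}\rceil$ machines instead sends its data, truncated to $[-m,m]$ and rounded to precision $1/m$. This takes $o(m)$ bits. The central machine forms a pilot estimate from these data. It then takes one Fisher scoring step using the remaining transcripts.

**Theorem 3.** For every $e\in(0,1)$, there are $\alpha(D,e)>0$ and $C=C(D,e)$ such that this procedure, with suitable $\rho$ and $b$, gives

$$
b_{ind}(e)\le W_{\alpha(D,e)}+C.
$$

This bound does not require $\Theta$ to be semialgebraic.

**Corollary 3.1.**

(a) For every $e\in(0,1)$ and $0<\alpha\le\alpha(D,1/2)$, we have $1+b_{ind}(e)\asymp1+W_\alpha$.

(b) Let the sets $\Theta_\kappa$ satisfy the Assumption with common $D,s$. Suppose that $w_\kappa\to\infty$ and $W_\alpha(\Theta_\kappa)/w_\kappa\to1$ for every sufficiently small $\alpha$. Then

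$$
\lim_{e\uparrow1}\ \limsup_{\kappa\to\infty}\Big|\frac{b_{ind}(e;\Theta_\kappa)}{w_\kappa}-1\Big|=0.
$$

For (a), Theorems 1 and 3 at efficiency $1/2$ give $W_{\alpha(D,e)}\le C(1+W_\alpha)$. The same theorems at efficiency $e$ then give the claim. Part (b) follows from Theorems 2 and 3.

**Remark 1.** Shared seeds can be avoided. The information retained under a fixed seed is uniformly Lipschitz in $\eta$ (Section 7.5). By the uniform law of large numbers, finitely many fixed seeds used in rotation retain any fraction below $e$.

**Remark 2.** Convexity cannot be dropped. Consider $N(\mu,\sigma^2)$ with $\mu\in[0,1]$ and $\sigma\in[\sigma_0,2\sigma_0]\cup[1/2,1]$. Its critical value grows like $\log(1/\sigma_0)$. Each of the two convex pieces has a bounded critical value, however, so concatenating their messages costs $O(1)$ bits.

## 4. Optimal Adaptive Estimation under Interactive Protocols

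Let the pilot group speak first, so that the other machines can compute the pilot estimate $(\tilde\mu,\tilde\Lambda)$. Each of them rounds $\tilde\Lambda^{1/2}(X_i-\tilde\mu)$ to a fixed finite grid and sends the result. The central machine again takes one scoring step.

**Theorem 4.** For every $e\in(0,1)$, we have $b_{seq}(e)\le C(D,e)$.

This is the familiar two-stage construction. Together with Corollary 3.1, it shows that one round of feedback removes the entire dependence on $W_\alpha$.

## 5. Applications

Consider first $N(\mu,\sigma^2)$ with $\mu\in[0,1]$ and $\sigma\in[\sigma_0,1]$. The natural parameters form the polygon

$$
\{(\Lambda,h):1\le\Lambda\le\sigma_0^{-2},\ 0\le h\le\Lambda\}.
$$

We always have $L_\eta\le\log(1/\sigma_0)+Q_\eta$. Under $N(1/2,1)$, the event $X\in[0,1]$ has probability above $1/3$, and on it $L_\eta\ge\log(1/\sigma_0)$. Hence $W_\alpha=\log(1/\sigma_0)+O(1)$ for $\alpha\le1/3$. This identifies the logarithm of Cai and Wei (2022) as a likelihood ratio critical value.

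Now let $\mathcal G$ be a graph on $p$ vertices. Let $\mathcal L$ be the space of symmetric matrices whose off-diagonal entries vanish at non-edges. Each machine holds $n$ independent observations from $N(0,K^{-1})$, where

$$
K\in\mathcal L,\qquad I\preceq K\preceq\kappa I.
$$

The Assumption holds with $D=np$ and with complexity independent of $\kappa$.

We use three graph quantities.

- A chordal graph has an ordering in which the earlier neighbors of each vertex form a clique. Let $N_n$ be the number of vertices with at least $n$ earlier neighbors.
- The treewidth $\operatorname{tw}(\mathcal G)$ is the least clique number of a chordal supergraph, minus one.
- Let $\nu(\mathcal G)$ be the largest value of $\dim\ker\Omega$ over positive semidefinite $\Omega\in\mathcal L$ such that every quadratic form on $\ker\Omega$ is the restriction of a member of $\mathcal L$. This is van der Holst's (2003) version of an invariant of Colin de Verdière (1998).

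**Theorem 5.** Fix $\mathcal G$, $n$ and $\alpha\in(0,1)$, and let $\kappa\to\infty$.

(a) If $\mathcal G$ is chordal, then $W_\alpha=\tfrac12nN_n\log\kappa+O(1)$.

(b) If $n>\operatorname{tw}(\mathcal G)$, then $W_\alpha=O(1)$.

(c) If $n<\nu(\mathcal G)$, then $W_\alpha\asymp\log\kappa$.

(d) The triangular lattice with $k$ vertices on each side has $\nu\ge k$ and treewidth at most $k$. Every graph satisfies $\nu(\mathcal G)\ge c\operatorname{tw}(\mathcal G)^c$ for a universal $c>0$.

**Table 1.** Bits per machine. An asterisk marks a leading constant that is exact in the sense of Corollary 3.1(b).

| Model | Independent | Sequential |
|---|---|---|
| Unknown mean and variance, $n=1$ | $\log(1/\sigma_0)$ * | $O(1)$ |
| Chordal graph, $N_n>0$ | $\frac12nN_n\log\kappa$ * | $O(1)$ |
| Any graph, $n>\operatorname{tw}(\mathcal G)$ | $O(1)$ | $O(1)$ |
| Triangular lattice of side $k$, $n<k$ | order $\log\kappa$ | $O(1)$ |

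**Remark 3.** On a planar graph, the MLE without eigenvalue constraints exists almost surely once $n\ge4$ (Gross and Sullivant, 2018). Theorem 5 shows that the local sample size needed to dispense with interaction is nevertheless unbounded over planar graphs.

## 6. Discussion

The results describe the limit $m\to\infty$, and the dependence of the constants on $D$ is not tracked. The exact leading constant at a fixed efficiency $e<1$ remains open. So does the cost of estimating a general functional in place of the whole parameter. For graphical models, Theorem 5 leaves the range $\nu(\mathcal G)\le n\le\operatorname{tw}(\mathcal G)$ to a further likelihood calculation.

Semialgebraicity is used only through Lemma 5 below. We do not know whether the lower bounds hold for all convex sets, or how far they extend to other exponential families.

## 7. Proofs

### 7.1. Preliminaries

Let $d$ be the Fisher–Rao distance on the manifold of all nondegenerate Gaussian laws on $\mathbb R^D$. Invertible affine maps act on natural parameters linearly, transitively and isometrically. They preserve convexity, complexity, $W_\alpha$ and condition (1). A homogeneous Riemannian manifold has compact closed balls. Moving one parameter to $N(0,I)$ therefore gives two facts.

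**(G1)** If $d(\eta,\eta')\le r$, then the two covariances, Fisher norms and functions $1+Q$ agree within a factor $C(r)$. A $1$-separated set has at most $C(r)$ points in a ball of radius $r$. The function $\log V$ is Lipschitz for $d$.

**(G2)** Suppose that $\Sigma'\preceq a\Sigma$, that $V(\eta')\ge V(\eta)/a$, and that $Q_\eta(x),Q_{\eta'}(x)\le a$ for some $x$. Then $d(\eta,\eta')\le C(a)$.

*Proof of Lemma 2.* Optimality gives $\langle\eta-\hat\eta,T(x)-\mathbb E_{\hat\eta}T\rangle\le0$. Up to an additive constant, $\langle\eta-\hat\eta,T\rangle=(Q_{\hat\eta}-Q_\eta)/2$. Hence

$$
Q_{\hat\eta}(x)-Q_\eta(x)\le D-\mathbb E_{\hat\eta}Q_\eta\le D-\operatorname{tr}(\Lambda\hat\Sigma).\qquad\square
$$

Define the dual seminorm $\|\tau\|_\eta^*=\sup\{\langle v,\tau\rangle:v\in\mathcal V,\ \|v\|_\eta\le1\}$.

**Lemma 4.** There is $\gamma_0(D)>0$ with the following property. Let $\eta$ and $\eta'$ maximize $\langle\cdot,\tau\rangle-\psi$ and $\langle\cdot,\tau'\rangle-\psi$ over the same compact convex subset of $\Theta$. If $\|\tau-\tau'\|_\eta^*\le\gamma_0$, then $d(\eta,\eta')\le1$.

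*Proof.* Put $a=\|\eta'-\eta\|_\eta$. Adding the two optimality conditions gives

$$
\langle\eta'-\eta,\nabla\psi(\eta')-\nabla\psi(\eta)\rangle\le\gamma_0a.
$$

The left side is at least $c\,a\min(a,1)$. To see this, move $\eta$ to $N(0,I)$ and use the convexity of $\psi$ and the continuity of its positive definite Hessian. For small $\gamma_0$, we obtain $a\le\gamma_0/c$, and hence $d(\eta,\eta')\le1$. $\square$

We use the following standard facts (van den Dries, 1998). First-order definitions preserve semialgebraicity, with complexity bounds that do not depend on the coefficients. A semialgebraic set of bounded complexity meets each line in boundedly many intervals and points, and its boundary is null. A semialgebraic function is $C^2$ near almost every point of its domain.

**Lemma 5.** Let $A\subset R\mathbb B$ and $g:A\to\mathbb R$ be semialgebraic, and let $\delta>0$. There are $\rho,C'>0$, depending only on $D,R,\delta$ and the complexities, with the following property. For all $x\in A$ outside a set of measure at most $\delta$, the ball $x+\rho\mathbb B$ lies in $A$, the function $g$ is $C^2$ on it, and there

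$$
\|\nabla g\|+\|\nabla^2g\|\le C'|g|.
$$

*Proof.* First let $g$ be a $C^1$ semialgebraic function on $(0,1)$, of bounded complexity, with $|g'|>K|g|>0$. We claim that $K$ is bounded.

The function satisfies a nontrivial polynomial equation $\sum_i a_i(x)g(x)^i=0$ of bounded degree. On a set of measure at least $1/2$, every nonzero polynomial $a_i$ is within a constant factor of its supremum norm. At each point of this set, the two largest terms of the equation are comparable. Thus $\ln|g|$ lies within a constant of one of the boundedly many numbers

$$
(k-i)^{-1}\ln(\|a_i\|_\infty/\|a_k\|_\infty),\qquad i\ne k.
$$

Since $\ln|g|$ is monotone with slope exceeding $K$ in absolute value, such points have measure at most $C/K$. This proves the claim. By rescaling, any interval on which $|g'|>K|g|>0$ has length at most $C/K$.

In $D$ dimensions, let $E$ consist of $\partial A$, the points of $A$ near which $g$ is not $C^2$, and the points where

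$$
|\partial_i g|>K|g|\quad\text{or}\quad|\partial_k\partial_i g|>K|\partial_i g|
$$

for some $i,k$. This set has bounded complexity. The claim, applied along coordinate lines, gives $|E|\le C/K$.

Thickening a bounded set of bounded complexity by $\rho\le1$ in one coordinate adds at most $C\rho$ to its measure. Doing this in each coordinate shows that the $\rho$-neighborhood of $E$ has measure at most $C/K+C\rho$. Choose $K$ large and $\rho$ small. $\square$

**Common setup for Theorems 1 and 2.** Let $\hat\eta(x)$ be the MLE over $\Theta$. It is unique by strict concavity. It is semialgebraic because its optimality condition involves only the rational function $\nabla\psi$. We have

$$
L_\eta(x)=\log\frac{V(\eta)}{V(\hat\eta(x))}+\frac{Q_\eta(x)-Q_{\hat\eta(x)}(x)}{2\ln2}. \tag{3}
$$

We may assume that $W_\alpha$ exceeds a large constant. Choose $\eta_0\in\Theta$ with $P_{\eta_0}(L_{\eta_0}>W_\alpha-1)>\alpha$. By an affine change, take $P_0=P_{\eta_0}=N(0,I)$, with density $p_0$. Choose $M$ with $P_0(\|X\|^2>M)\le\alpha/2$, and put

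$$
J=\lfloor W_\alpha-1-M\rfloor,\qquad A=\{x:\|x\|^2\le M,\ V(\hat\eta(x))\le2^{-J}\}.
$$

The set $A$ has bounded complexity. By (3), $|A|\ge P_0(A)\ge\alpha/2$.

### 7.2. Proof of Theorem 1

By Lemma 1, it suffices to show that $b\ge cJ$ for every encoder of cost $b$ satisfying (1). Throughout this proof, $o(1)$ refers to $J\to\infty$ and is uniform over models and encoders.

**1. Choosing the thin directions.** Write the precision matrix of $\hat\eta(x)$ as $\sum_i\lambda_i(x)a_i(x)a_i(x)^\top$, with decreasing eigenvalues. Take the lexicographically largest orthonormal eigenbasis, which is a semialgebraic choice. For $x\in A$, Lemma 2 and the definition of $A$ give

$$
\lambda_D(x)\ge c,\qquad\prod_i\lambda_i(x)\ge4^J,\qquad|a_i(x)^\top(\hat\mu(x)-x)|\le C\lambda_i(x)^{-1/2}. \tag{4}
$$

By Lemma 5, $A$ contains a ball of constant radius on which the $a_i$ have bounded first and second derivatives and the $\ln\lambda_i$ have bounded gradients. Let $x_0$ be its center. Write $\lambda_i=\lambda_i(x_0)$ and $\lambda_{D+1}=1$.

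The gaps $g_i=\log(\lambda_i\vee1)-\log(\lambda_{i+1}\vee1)$ sum to at least $2J/D$. Let $k$ be the last index with $g_k\ge10\sum_{i<k}g_i$. After $k$, the partial sums grow by a factor of at most $11$ at each step. Hence

$$
G:=\frac{\lambda_k}{\lambda_{k+1}\vee1}\ge2^{cJ},\qquad\frac{\lambda_1}{\lambda_k}\le G^{1/10}.
$$

Let $\Pi(x)$ be the orthogonal projection onto the span of $a_1(x),\dots,a_k(x)$. Let $H$ have columns $(\lambda_k/\lambda_i)^{1/2}a_i(x_0)$ for $i\le k$. Define

$$
y(x,\zeta)=x+(I-\Pi(x))(\zeta-x_0).
$$

**2. Information at each scale.** Put $\ell=G^{-1/5}$. Take any $x\in x_0+\ell\mathbb B$ and $r\in[G^{-3/8},G^{-1/4}]$, and set

$$
t=(r^2\lambda_k)^{-1},\qquad v=t(\hat\eta(x)-\eta_0),\qquad\eta=\eta_0+v.
$$

Then $t(\lambda_{k+1}\vee1)\le G^{-1/4}$. In particular $t\le1$, so $\eta\in\Theta$. In the basis $a_i(x)$, the law $P_\eta$ has independent coordinates with precisions and means

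$$
\pi_i=1-t+t\lambda_i(x),\qquad m_i=t\lambda_i(x)\,a_i(x)^\top\hat\mu(x)/\pi_i.
$$

For $i>k$, (4) gives $\pi_i=1+o(1)$ and $m_i=o(1)$. For $i\le k$, it gives

$$
\pi_i=(1+o(1))\,t\lambda_i\to\infty,\qquad m_i=a_i(x)^\top x+o(\pi_i^{-1/2}).
$$

Let $w_i=\pi_i^{1/2}(a_i(x)^\top X-m_i)$ be the standardized coordinates. Up to a constant, $\langle v,T\rangle=(Q_{\eta_0}-Q_\eta)/2$. As a polynomial in $w$, the score $S_{\eta,v}$ therefore has coefficients within $o(1)$ of those of

$$
-\tfrac12\Big(\sum_{i\le k}w_i^2-k\Big).
$$

Now let $\zeta\sim N(0,I_D)$ and $\xi\sim N(0,I_k)$ be independent, and put $\tilde X=y(x,\zeta)+rH\xi$. The standardized coordinates of $\tilde X$ are an affine function of the standard normal vector

$$
(\xi_1,\dots,\xi_k,\ a_{k+1}(x)^\top\zeta,\dots,a_D(x)^\top\zeta).
$$

This function is within $o(1)$ of the identity. Indeed, using $a_i(x_0)$ in place of $a_i(x)$ in $H$ contributes only $O(\ell\sqrt{\lambda_1/\lambda_k})=o(1)$. Consequently, the signed measures

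$$
S_{\eta,v}\,dP_\eta\qquad\text{and}\qquad-\tfrac12\,\mathbb E\big[(\|\xi\|^2-k)\,\mathbf 1\{\tilde X\in\cdot\}\big]
$$

differ by $o(1)$ in total variation.

Let $Y=\mathbb E_\eta[S_{\eta,v}\mid Z,U]$. Condition (1) gives $\|Y\|_2^2\ge e(k/2-o(1))$, and Jensen's inequality gives $\|Y\|_4\le C$. Since $\|Y\|_2^2\le\|Y\|_1^{2/3}\|Y\|_4^{4/3}$, we get $\|Y\|_1\ge c$.

The quantity $\|Y\|_1$ is the total variation norm of the image of $S_{\eta,v}\,dP_\eta$ under the encoder. We may therefore pass to the second signed measure at a loss of $o(1)$. Conditioning also on $\zeta$ can only increase the resulting $L^1$ norm. Thus, for a constant $c_1>0$ and all $x,r$ as above,

$$
\mathbb E_\zeta F_r(y(x,\zeta))\ge c_1. \tag{5}
$$

**3. Summing over scales.** The Jacobian determinant of $x\mapsto y(x,\zeta)$ at $x_0$ is a polynomial $q(\zeta)$ of degree at most $D$, and $q(x_0)=1$. Since $\|x_0\|^2\le M$, its Gaussian $L^2$ norm is at least $c$. The inequality of Carbery and Wright (2001) states that

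$$
P(|q(\zeta)|\le u\|q\|_2)\le C_Du^{1/D}.
$$

Call $\zeta$ *good* if $|q(\zeta)|\ge\gamma$ and $\|\zeta\|\le1/\gamma$. Since $F_r\le2D$, we can fix $\gamma$ so that the other values of $\zeta$ contribute at most $c_1/4$ to (5).

For good $\zeta$, the map $y(\cdot,\zeta)$ has bounded first and second derivatives. Because $\ell=o(1)$, it is injective on $x_0+\ell\mathbb B$, with Jacobian at least $\gamma/2$ in absolute value. Take $x$ uniform on this ball. Then $y(x,\zeta)$ lies in a ball $B_\zeta$ of radius $C\ell\ge G^{-1/4}$ and has density at most $C/|B_\zeta|$.

Fix $\theta\in(0,1)$ with $C_0\theta\le c_1/4$, and let $r_j=\theta^jG^{-1/4}$. Lemma 3 gives

$$
\sum_j\mathbb E_{x,\zeta}\Big[\mathbf 1\{\zeta\text{ good}\}\big(F_{r_j}(y(x,\zeta))-C_0\theta\big)_+^2\Big]\le Cb.
$$

By (5) and Jensen's inequality, each term with $r_j\ge G^{-3/8}$ is at least $c_1^2/4$. There are at least $c\log G\ge cJ$ such terms. Hence $b\ge cJ$. $\square$

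### 7.3. Proof of Theorem 2

Consider an encoder that retains a fraction $1-\varepsilon$. We show that its cost is at least $(1-\beta)J-C$ when $\varepsilon$ is a small enough constant. Lemma 1 then gives the theorem.

**1. A path of fitted parameters.** The sets $\Theta_t=(1-t)\eta_0+t\Theta$ are convex and increase with $t\in[0,1]$. Let $\hat\eta_t(x)$ be the MLE over $\Theta_t$, with covariance $\hat\Sigma_t(x)$. It is continuous and semialgebraic in $(t,x)$. For $x\in A$ and $0\le t\le t'\le1$, Lemma 2 gives

$$
Q_{\hat\eta_t(x)}(x)\le C,\qquad\hat\Sigma_{t'}(x)\preceq C\hat\Sigma_t(x). \tag{6}
$$

If $t>0$, we also have

$$
\hat\Sigma_t(x)\preceq C\,(t'/t)\,\hat\Sigma_{t'}(x). \tag{7}
$$

To prove (7), apply Lemma 2 in $\Theta_t$ to $\eta=\eta_0+(t/t')(\hat\eta_{t'}(x)-\eta_0)$. Its precision matrix is at least $(t/t')\hat\Sigma_{t'}(x)^{-1}$. Also $Q_\eta(x)\le C$, because $Q_\eta(x)=(\Lambda x-h)^\top\Lambda^{-1}(\Lambda x-h)$ is convex in $\eta=(\Lambda,h)$.

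For $x\in A$ and $0\le j\le J$, let $t_j(x)$ be the least $t$ with $V(\hat\eta_t(x))=2^{-j}$. Write $\eta_j(x)$ and $\Sigma_j(x)$ for the corresponding parameter and covariance. At $j=0$ this parameter is $\eta_0$. Using (6), (G1) and (G2), fix constants as follows.

- Choose $C_1$ so that $d(\eta_j(x),\eta_{j+1}(x))\le C_1-1$.
- Let $C_2$ be a Lipschitz constant of $\log V$.
- Choose $C_3$ so that $|\log V(\hat\eta_t(x))+j|\le2C_2$ implies $d(\hat\eta_t(x),\eta_j(x))\le C_3$.

Put $r=C_3+2$. Let $\mathcal C$ be a maximal $1$-separated subset of $\Theta$ containing $\eta_0$.

**2. Few parameters occur at each level.** We claim that, for every $\delta>0$ and every $j$, there is $A_j\subset A$ with $|A\setminus A_j|\le\delta$ such that

$$
\mathcal C_j=\{\omega\in\mathcal C:d(\omega,\eta_j(x))\le r\text{ for some }x\in A_j\}
$$

has at most $C(\delta)2^j$ elements.

For $j=0$ this follows from (G1). For $j\ge1$, apply Lemma 5 to the positive function $t_j$. It gives $A_j$ and a radius $\rho>0$, independent of $j$, such that for each $x\in A_j$ the ball $x+\rho\mathbb B$ lies in $A$ and $t_j$ varies on it by a factor of at most two.

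For each $\omega\in\mathcal C_j$, choose a corresponding $x\in A_j$ and put

$$
E_\omega=x+\rho'\Sigma_j(x)^{1/2}\mathbb B.
$$

Since $\Sigma_j(x)\preceq CI$, we may choose $\rho'=\rho'(\delta)\le1$ so that $E_\omega\subset x+\rho\mathbb B$. Its volume is $c(\delta)2^{-j}$.

Let $y\in E_\omega$. Then $Q_{\eta_j(x)}(y)\le C$. Inequalities (6) and (7), followed by Lemma 2 in $\Theta_{t_j(x)}$, give

$$
\Sigma_j(y)\preceq C\hat\Sigma_{t_j(x)}(y)\preceq C\Sigma_j(x).
$$

The matrices $\Sigma_j(y)$ and $\Sigma_j(x)$ have the same determinant. By (G2), $d(\eta_j(y),\omega)\le C$. By (G1), each $y$ therefore belongs to at most $C$ of the sets $E_\omega$. These sets lie in $\sqrt M\,\mathbb B$, so summing their volumes proves the claim.

**3. Decoding rarely fails along the path.** For $\omega\in\mathcal C$, let $\hat T_\omega=\mathbb E_\omega[T\mid Z,U]$. Summing (1) over an orthonormal basis of $\mathcal V$ gives

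$$
\mathbb E_\omega\big(\|T-\hat T_\omega\|_\omega^*\big)^2\le\varepsilon\dim\mathcal V.
$$

By (G1), fix $\gamma>0$ so that $\|\tau\|_\omega^*\le\gamma$ implies $\|\tau\|_\eta^*\le\gamma_0$ whenever $d(\eta,\omega)\le r+C_1$.

Say that step $j$ *fails* for an input $x\in A$ and a seed $u$ if $\|T(x)-\hat T_\omega\|_\omega^*>\gamma$ for some $\omega\in\mathcal C$ within distance $r$ of $\eta_j(x)$. Every such $\omega$ has $V(\omega)\le C2^{-j}$ and $Q_\omega(x)\le C$. Hence

$$
p_0(x)\le C2^{-j}p_\omega(x). \tag{8}
$$

A union bound over $\mathcal C_j$, with (8) and Markov's inequality, gives

$$
P_0(X\in A,\ \text{step }j\text{ fails})\le\delta+C(\delta)\varepsilon. \tag{9}
$$

**4. A successful step needs no advice.** Suppose that the decoder knows $(Z,U)$ and a point $\omega\in\mathcal C$ with $d(\omega,\eta_j(x))\le r$. Let $\tilde\eta_t$ maximize $\langle\cdot,\hat T_\omega\rangle-\psi$ over $\Theta_t$. By a fixed rule, the decoder chooses a value of $t$ satisfying

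$$
d(\tilde\eta_t,\omega)\le r+C_1,\qquad|\log V(\tilde\eta_t)+j+1|\le C_2. \tag{10}
$$

It outputs a point of $\mathcal C$ nearest to $\tilde\eta_t$.

Suppose that step $j$ does not fail. Lemma 4, applied at $\eta_{j+1}(x)$, shows that $t=t_{j+1}(x)$ satisfies (10). So a choice exists. For any $t$ satisfying (10), Lemma 4 applied at $\tilde\eta_t$ gives $d(\tilde\eta_t,\hat\eta_t(x))\le1$. It follows that $|\log V(\hat\eta_t(x))+j+1|\le2C_2$. The output is therefore within distance $C_3+2=r$ of $\eta_{j+1}(x)$.

If step $j$ fails, we instead tell the decoder a point of $\mathcal C$ nearest to $\eta_{j+1}(x)$. That point is within distance $r+C_1$ of $\omega$, so this advice has at most $C_4$ possible values.

**5. Counting.** Let $\mathrm h$ be the binary entropy function. Choose $\theta\in(0,1/2)$ with $\mathrm h(\theta)+\theta\log C_4\le\beta/2$. Then choose $\delta$, and after it $\varepsilon$, so that the bound in (9) is at most $\theta\alpha\beta/8$.

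Let $A(u)$ be the set of $x\in A$ for which at most $\theta J$ of the steps $0,\dots,J-1$ fail under the seed $u$. Two applications of Markov's inequality show that $P_0(A(u))\ge\alpha/4$ for a set of seeds of probability at least $1-\beta/2$.

Fix such a seed and start the decoder at $\eta_0$. Its final output is determined by the message, the set of failed steps and the advice. As $x$ ranges over $A(u)$, the number of possible outputs is at most

$$
2^{b(u)}\,2^{\mathrm h(\theta)J}\,C_4^{\theta J}\le2^{b(u)+\beta J/2}.
$$

By (8) with $j=J$, the inputs in $A(u)$ that lead to any one output have $P_0$-probability at most $C2^{-J}$. Thus

$$
\alpha/4\le C\,2^{b(u)-(1-\beta/2)J}.
$$

Averaging over seeds gives $\mathbb E\,b(U)\ge(1-\beta/2)^2J-C\ge(1-\beta)J-C$. $\square$

### 7.4. Proofs of Theorems 3 and 4

There is $\alpha=\alpha(D,e)\in(0,1/4)$ such that (1) holds at $\eta$ whenever some function $\hat X$ of $(Z,U)$, which may depend on $\eta$, satisfies

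$$
P_\eta\big(\|\Lambda^{1/2}(\hat X-X)\|>\alpha\big)\le4\alpha. \tag{11}
$$

To see this, move $\eta$ to $N(0,I)$. The centered quadratic polynomials $q$ of unit variance form a compact set. Predict $q(X)$ by $q(\hat X)$ truncated at a large constant. If the truncation level is chosen large and then $\alpha$ small, the mean squared error is at most $1-e$, uniformly in $q$. The conditional expectation does at least as well, which is (1).

For Theorem 3, choose $M$ with $P(\chi_D^2>M)\le\alpha$, and put $\rho=\alpha/\sqrt{M+D}$. Fix $\eta\in\Theta$. With probability at least $1-2\alpha$, both $Q_\eta(X)\le M$ and $L_\eta(X)\le W_\alpha$. On this event, (2) shows that the selected Poisson location $Y$ satisfies $\|\Lambda^{1/2}(Y-X)\|\le\alpha$. By (2) and (3), we also have

$$
|\rho\hat\Sigma^{1/2}\mathbb B|\ge c\,2^{-W_\alpha}V(\eta).
$$

Given $X$, the time of the selected point is exponential with rate equal to this volume. Except with further probability $\alpha$, the selected point therefore lies in

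$$
\mathcal R_\eta=\big\{y:Q_\eta(y)\le(\sqrt M+1)^2\big\}\times\big[0,\ C2^{W_\alpha}/V(\eta)\big].
$$

The expected number of Poisson points in $\mathcal R_\eta$ is at most $C2^{W_\alpha}$. The marks are independent of the positions and of the selection. So another point of $\mathcal R_\eta$ carries the transmitted mark with probability at most $C2^{W_\alpha-b}$. This is at most $\alpha$ for an integer $b\le W_\alpha+C$.

Let $\hat X$ be the location of the unique point of $\mathcal R_\eta$ with that mark, or $\mu$ if there is no unique such point. Then (11) holds, and Lemma 1(b) proves Theorem 3.

For Theorem 4, take as the grid an $\alpha$-net of $\sqrt M\,\mathbb B$. Its size depends only on $D$ and $e$. The encoder built from a pilot value $\tilde\eta$ satisfies (11) at $\tilde\eta$, and its information there is continuous in $\tilde\eta$. The proof of Lemma 1(b) below is uniform over encoders, so it applies conditionally on the pilot. $\square$

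### 7.5. Proof of Lemma 1

The likelihood ratio of $(Z,U)$ between $\eta+v$ and $\eta$ is the conditional expectation of the Gaussian likelihood ratio. As $v\to0$, it therefore equals

$$
1+\mathbb E_\eta[S_{\eta,v}\mid Z,U]+O_{L^4}(\|v\|^2), \tag{12}
$$

uniformly over encoders and $\eta\in\Theta$.

(a) Take protocols of efficiency $e$ and cost below $b$. Let $\bar{\mathcal I}_m(\eta)$ be the average information of the pairs $(Z_i,U_i)$. By (12) and Lyapunov's theorem, local asymptotic normality holds along each subsequence on which $\bar{\mathcal I}_m(\eta)$ converges.

Hájek's convolution theorem (van der Vaart, 1998) bounds the limiting second moment of a regular estimator below by the inverse of the limiting information, which must be nonsingular. At each relative interior point, every subsequential limit is therefore at least $e\mathcal I_\eta$.

For $q=\langle v,T\rangle$, the lost information is $\mathbb E_\eta\operatorname{Var}_\eta(q\mid Z,U)$. Its derivative in direction $v'$ is

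$$
\mathbb E_\eta\big[(q-\mathbb E_\eta[q\mid Z,U])^2S_{\eta,v'}\big].
$$

This is bounded uniformly over encoders and $\eta\in\Theta$. Hence the functions $\bar{\mathcal I}_m$ are uniformly Lipschitz. By compactness, $\bar{\mathcal I}_m\succeq e'\mathcal I$ on all of $\Theta$ for large $m$. Use the seed $(i,U_i)$, with $i$ uniform on $\{1,\dots,m\}$, and apply machine $i$'s map.

(b) Use the pilot group of Section 3.2. Its sample mean and covariance, converted to natural parameters and projected onto $\Theta$, give $\tilde\eta-\eta=O_P(m^{-1/3})$. Let $\sigma_i$ be the score of $(Z_i,U_i)$ at $\tilde\eta$, and let $\tilde{\mathcal I}$ be its information. Put $\check\eta_m=\tilde\eta+\tilde{\mathcal I}^{-1}\bar\sigma$, where $\bar\sigma$ averages over the other machines.

Given the pilot, (12) shows that the $\sigma_i$ have mean

$$
\tilde{\mathcal I}(\eta-\tilde\eta)+O(\|\eta-\tilde\eta\|^2),
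$$

covariance $\tilde{\mathcal I}+o_P(1)$ and bounded third moments. The remainder in the mean is $o_P(m^{-1/2})$. The central limit theorem applies, also under local alternatives. It gives a regular estimator with limiting covariance at most $(e\mathcal I_\eta)^{-1}$. $\square$

### 7.6. Proof of Lemma 3

Let $r_j=\theta^jr_0$. Take $Y_0$ uniform on the concentric ball of twice the radius of $B$. Take independent $w_j\sim N(0,(r_j^2-r_{j+1}^2)I_k)$, and put

$$
Y_j=Y_0+H\sum_{i<j}w_i,\qquad Z=f(Y_\infty,U).
$$

Each $Y_j$ has density at least $c/|B|$ on $B$.

Condition on $Y_0,w_0,\dots,w_{j-1}$. Then $Y_\infty=Y_j+r_jH\xi$, where $\xi=r_j^{-1}\sum_{i\ge j}w_i$ is standard normal. The variable $\|\xi\|^2-k$ is within $C\theta$ in $L^2$ of

$$
g=\|w_j/r_j\|^2-\mathbb E\|w_j/r_j\|^2.
$$

Condition also on $U$. For any function $\phi$ with $|\phi|\le1$, the variable $g\phi(Z)$ has mean zero under the product of the marginal laws of $w_j$ and $Z$. By the Cauchy–Schwarz inequality, its mean under their joint law is at most $2\|g\|_2$ times the $L^2$ distance between the square roots of the two densities. The square of that distance is at most the mutual information, which we denote by $\mathrm{MI}$.

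Taking the best $\phi$ and averaging gives

$$
\mathbb E\big(F_{r_j}(Y_j)-C\theta\big)_+^2\le C\,\mathrm{MI}(Z;w_j\mid U,Y_0,w_0,\dots,w_{j-1}).
$$

By the chain rule, these mutual informations sum to at most the entropy of $Z$ given $U$, which is at most $b$. The lower bound on the density of $Y_j$ completes the proof. $\square$

### 7.7. Proof of Theorem 5

(a) In the given ordering, the density factors into Gaussian regressions of each coordinate on its earlier neighbors. All residual variances lie in $[1/\kappa,1]$. We bound $L_\eta$ by maximizing each factor separately.

A regression with at least $n$ predictors contributes at most $\frac n2\log\kappa$ plus a $\chi_n^2$ variable. A regression with fewer than $n$ predictors contributes at most its unrestricted log likelihood ratio. That statistic is almost surely finite, and its law does not depend on the parameter. This gives the upper bound.

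For the lower bound, sample under $K=I$. For each of the $N_n$ vertices $i$, there is almost surely a unit vector $a_i$ that is supported on $i$ and its earlier neighbors, is orthogonal to all $n$ observations, and has nonzero $i$th coordinate. These vectors are linearly independent and do not depend on $\kappa$. For $\kappa\ge2$, the matrix

$$
I+\frac{\kappa}{2p}\sum_i a_ia_i^\top
$$

belongs to the model and leaves the quadratic part of the likelihood unchanged. Its log determinant is $N_n\log\kappa+O_P(1)$, which gives the lower bound.

(b) Enlarge $\mathcal G$ to a chordal graph with clique number at most $n$. Enlarging the model cannot decrease $W_\alpha$, and the new graph has $N_n=0$.

(c) The bound $W_\alpha\le\frac{np}{2}\log\kappa+O(1)$ follows from (3). For the lower bound, take $\Omega$ from the definition of $\nu(\mathcal G)$, and put $E=\ker\Omega$. Sample under $K_0=2I+t\Omega$, where $t=c\kappa$.

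Since $\dim E>n$, some unit vector $w\in E$ is orthogonal to all the observations. Choose $\Delta\in\mathcal L$, of bounded norm, whose quadratic form agrees with that of $ww^\top$ on $E$. For all $y$,

$$
|y^\top(\Delta-ww^\top)y|\le C\|y\|\operatorname{dist}(y,E)\le Ct^{-1/2}\,y^\top K_0y.
$$

With $u=c\sqrt t$, the matrix $K=K_0+u\Delta$ therefore satisfies

$$
\tfrac12K_0+uww^\top\preceq K\preceq\tfrac32K_0+uww^\top.
$$

It belongs to the model for large $\kappa$. Its quadratic form on the observations is at most $3/2$ times that of $K_0$, and $\det K\ge2^{-p}(1+u)\det K_0$. The log likelihood ratio is thus at least $\frac n4\log\kappa-O_P(1)$.

(d) The lattice has vertices $(i,j)$ with $0\le j\le i<k$. Its edges are those of the triangles $\{(i,j),(i+1,j),(i+1,j+1)\}$. In the row-by-row ordering, adjacent vertices are at most $k$ places apart, so the treewidth is at most $k$.

Let $\Omega$ be the matrix of the form

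$$
\sum_{0\le j\le i<k-1}(x_{i,j}-x_{i+1,j}-x_{i+1,j+1})^2.
$$

Its kernel is parametrized by the bottom row $y_0,\dots,y_{k-1}$. On the kernel, the vertices correspond to the intervals $[a,b]$ of indices, and the vertex for $[a,b]$ is a positive combination of $y_a,\dots,y_b$. Its square contains $y_ay_b$, and all its other monomials have indices closer together. By induction on $b-a$, these squares span all quadratic forms on the kernel. Hence $\nu\ge k$.

Finally, this lattice is a minor of the $2k\times2k$ grid, as one sees by contracting horizontal pairs in a brick pattern. The invariant $\nu$ does not increase under taking minors (van der Holst, 2003). Every graph of treewidth $w\ge1$ has a square grid minor of side at least $cw^c$, for a universal $c>0$ (Chekuri and Chuzhoy, 2016). The last assertion follows. $\square$
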